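# Canonical Densities $e^{-|x|^\beta}$ Guarantee Stable Anomaly Scores Exactly When $\beta$ Is Not an Integer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mapping data to a fixed latent distribution does not determine which points receive low density: Le Lan and Dinh showed that a distribution-preserving reparametrization can exchange an inlier with an outlier. We determine how far this can go when the reparametrization also preserves all distances up to a factor $e^\varepsilon\to1$, for densities proportional to $e^{-|x|^\beta}$ on $\mathbb R^D$. The answer depends on whether $\beta$ is an integer. If it is, as for the Gaussian, the old and new scores are asymptotically jointly normal, and their least possible correlation is $\cos(\min(\varepsilon\log D,\pi))+o(1)$. The entire ranking can thus be reversed at $\varepsilon\sim\pi/\log D$, and the constant $\pi$ is optimal. If $\beta$ is not an integer, the scores are stable as $\varepsilon\to0$, uniformly in the dimension.

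## 1. Introduction

Many anomaly detectors encode an observation and then ask whether its code has an unusual density. The distribution of the codes is often chosen in advance, the standard Gaussian being the usual choice. A user may then hope that two encoders which both reach this distribution will flag the same observations.

Le Lan and Dinh [1] showed that this hope is unfounded. By their Proposition 2, for a positive density on a convex domain of dimension at least two, any two interior points can be exchanged by a continuous bijection that preserves the distribution. Their construction builds on non-identifiability in nonlinear independent component analysis [2]. The dependence of anomaly scores on coordinates was later examined in particle physics [3], and Gaussian-preserving flows have been used to compute transport maps [4].

Do the two encoders agree if they also assign nearly the same distance to every pair of observations? The construction in [1] concerns two points and has no bound on distortion. In the other direction, rigidity theorems say that an almost isometry is close to an isometry [5,6]. Buchholz and Schölkopf [7] and Nelson et al. [8] have derived approximate identifiability of representations from such theorems. Their error bounds depend on the dimension and on the size of the domain. Even Kalton's sharp uniform bound [6] allows an error of order $\varepsilon\sqrt D\log D$ on a ball containing typical Gaussian samples, whereas the density ranking is decided in a shell of width one. The change of variables formula does slightly better, and protects the ranking when $\varepsilon\ll D^{-1/2}$.

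In this work, we find all possible limiting behaviors of the scores for the family $e^{-|x|^\beta}$. Our contributions are as follows.

- In Section 4.1, we show that the old and new scores are asymptotically jointly normal, and we bound their correlation from below. This protects the ranking for all $\varepsilon\ll1/\log D$.
- In Section 4.2, we attain this bound for every integer $\beta$, with smooth maps that preserve the distribution exactly. At $\varepsilon\sim\pi/\log D$, they reverse the scores of all but a vanishing fraction of the data.
- In Section 4.3, we prove that for every other $\beta$ the ranking is protected as soon as $\varepsilon\to0$, however large $D$ is.

## 2. Density-Based Detection in a Canonical Space

### 2.1. Problem Statement

Fix $\beta>0$ and let $X\in\mathbb R^D$ have density
$$p(x)\propto e^{-G(x)},\qquad G(x)=\frac D\beta\Big(\frac{|x|}{\sqrt D}\Big)^\beta .$$
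The choice of scale is only a convenience, and $\beta=2$ gives the standard Gaussian. A bijection $f$ of $\mathbb R^D$ has *distortion at most $\varepsilon$* if
$$e^{-\varepsilon}|x-y|\le|f(x)-f(y)|\le e^{\varepsilon}|x-y|\qquad\text{for all }x,y .$$
Let $\mathcal G_D(\varepsilon)$ be the set of such bijections for which $f(X)$ also has density $p$. These maps relate two encoders that share the latent distribution $p$ and nearly agree on distances.

### 2.2. Density Scoring and the Typicality Test

The variable $G(X)$ has the Gamma distribution with shape $D/\beta$. The standardized negative log-density is therefore
$$S(x)=\frac{G(x)-D/\beta}{\sqrt{D/\beta}},$$
and $S(X)$ converges in distribution to $\mathcal N(0,1)$. Density scoring [9] flags large values of $S$. The one-sample typicality test [10] flags large values of $|S|$. The effect of $f$ on both methods is described by the law of $\big(S(X),S(f(X))\big)$.

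### 2.3. Radius and Direction

Limits are taken as $D\to\infty$, possibly along a subsequence. The letter $C$ denotes constants that depend at most on $\beta$, and $o_P$ refers to convergence in probability. Derivatives are measured in operator norm. We write
$$n(x)=\frac x{|x|},\qquad s(x)=|x|-\sqrt D,\qquad \mathcal A=\{\sqrt D/2\le|x|\le2\sqrt D\}.$$
Then $S(X)=\sqrt\beta\,s(X)+o_P(1)$. In particular, $s(X)$ is tight and $P(X\in\mathcal A)\to1$.

The vector $\Theta=\sqrt D\,n(X)$ is independent of $|X|$ and uniform on the sphere $\mathbb S$ of radius $\sqrt D$. We use two standard facts about this sphere. First, the Laplacian $-\Delta_{\mathbb S}$ acts on spherical harmonics of degree $k$ with eigenvalue
$$\lambda_k=k(k+D-2)/D\longrightarrow k .$$
Second, every $L$-Lipschitz function $J$ on $\mathbb S$ satisfies [11]
$$\log\mathbb E\,e^{y(J(\Theta)-\mathbb EJ(\Theta))}\le CL^2y^2\qquad(y\in\mathbb R).\tag{1}$$
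Hence $\operatorname{Var}J(\Theta)\le CL^2$, and the distance between two subsets of $\mathbb S$ of probability at least $\eta$ is bounded in terms of $\eta$ alone.

## 3. The Role of Distortion

### 3.1. A Stability Principle

Le Lan and Dinh ask a detector to be invariant under every continuous reparametrization. We consider a much weaker requirement.

**Principle.** *Reparametrizations that preserve the distribution and have vanishing distortion should have a vanishing effect on the standardized score, uniformly in the dimension.*

Our main result decides when this principle holds and describes how it fails otherwise. Let $\mathcal N_a$ be the centered normal law on $\mathbb R^2$ with unit variances and correlation $a$.

**Theorem 1.** *Let $\varepsilon_D\to0$ and $\varepsilon_D\log D\to t\in[0,\infty]$. Let $\mathcal L$ be the set of subsequential limit laws of $\big(S(X),S(f_D(X))\big)$ over all choices of $f_D\in\mathcal G_D(\varepsilon_D)$. Then*
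$$\mathcal L=\begin{cases}\{\mathcal N_a:\ \cos(\min(t,\pi))\le a\le1\}&\text{if }\beta\text{ is an integer},\\[2pt] \{\mathcal N_1\}&\text{otherwise.}\end{cases}$$

The intuition is a resonance. Under the Langevin dynamics of $p$, the radius relaxes at rate $\beta$, while functions of the direction relax at rates $1,2,3,\dots$ A map that preserves $p$ and nearly preserves distances should only mix modes with the same rate. When such a mode is available, the map can rotate it with the radius by an angle $2\varepsilon$ per unit of logarithmic scale. There are $\frac12\log D$ such units between the width of the typical shell and its radius.

### 3.2. What Almost Isometries Preserve

We begin with two geometric lemmas. In both, $f$ has distortion at most $\varepsilon\le1$, and $f_x(\xi)=f(x+\xi)-f(x)$. The first is a standard form of approximate linearity (compare [5,6]).

**Lemma 1.** *(a)* $|\langle f_x(\xi),f_x(\xi')\rangle-\langle\xi,\xi'\rangle|\le C\varepsilon(|\xi|^2+|\xi'|^2)$.

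*(b) If $\sum_ic_i\xi_i=0$ and all $|\xi_i|\le R$, then $|\sum_ic_if_x(\xi_i)|\le C\varepsilon R\sum_i|c_i|$.*

*Proof.* Part (a) follows from $2\langle\xi,\xi'\rangle=|\xi|^2+|\xi'|^2-|\xi-\xi'|^2$. For (b), suppose $y=\sum_ic_if_x(\xi_i)\ne0$. By surjectivity, $Ry/|y|=f_x(\xi')$ for some $\xi'$ with $|\xi'|\le e^\varepsilon R$. Now apply (a) to each term of $R|y|=\sum_ic_i\langle f_x(\xi_i),f_x(\xi')\rangle$. ∎

The second concerns John's rotation problem [5], for which Gutlyanskiĭ and Martio [12] showed that logarithmic spirals are extremal in the plane. We need the leading constant with errors independent of $D$, and give a proof in Appendix A.

**Lemma 2.** *If $\varepsilon>0$ is below an absolute constant, then for every unit vector $e$ and $0<r\le R$,*
$$\angle\big(f_x(re),f_x(Re)\big)\le\Big(2+\frac C{\log(1/\varepsilon)}\Big)\varepsilon\log\frac Rr+C\varepsilon .$$

Now let $f=f_D\in\mathcal G_D(\varepsilon)$ with $\varepsilon=\varepsilon_D\to0$. When restricting the possible limits, we may assume $\varepsilon\ge D^{-1/4}$, since this does not change $t$. Lemma 1(b) gives $|f(X)+f(-X)-2f(0)|\le C\varepsilon|X|$. Since $\mathbb Ef(\pm X)=0$,
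$$|f(0)|\le C\varepsilon\sqrt D .\tag2$$
Thus $|f|\ge\sqrt D/3$ on $\mathcal A$ for large $D$.

Consider a scale $\rho=\rho_D$ with $1\le\rho=o(\sqrt D)$, and put $\kappa=\varepsilon+\rho/\sqrt D\to0$. For $x\in\mathcal A$, define $w_\rho(x)$ and $A_\rho(x)$ by
$$f_x\big(\rho\,w_\rho(x)\big)=\rho\,n(f(x)),\qquad A_\rho(x)=\langle w_\rho(x),n(x)\rangle .$$
We have $|w_\rho|=1+O(\varepsilon)$, so $A_\rho$ is essentially the cosine between the old and new radial directions at scale $\rho$. Set $A_\rho=0$ outside $\mathcal A$, and let $a_\rho=\mathbb EA_\rho(X)$.

The elementary bound $0\le|y+\zeta|-|y|-\langle n(y),\zeta\rangle\le|\zeta|^2/(2|y|)$ and Lemma 1(a) give, for all $x\in\mathcal A$ and $\xi\in\mathbb R^D$,
$$\big|\,|f(x+\xi)|-|f(x)|-\langle w_\rho(x),\xi\rangle\big|\le C\kappa\big(\rho+|\xi|^2/\rho\big).\tag3$$

**Lemma 3.** *(a) Both $A_\rho(X)$ and $A_\rho(\Theta)$ equal $a_\rho+o_P(1)$.*

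*(b)* $|a_{2\rho}-a_\rho|\le C\varepsilon$.

*(c)* $\cos\big(\min\{\pi,(2+o(1))\,\varepsilon\log(2\sqrt D/\rho)\}\big)-o(1)\le a_\rho\le1+o(1)$.

*Proof.* (a) For $x,x'\in\mathcal A$ and a unit vector $e$, estimate $|f(x+\rho e)|-|f(x)|$ by (3), first based at $x$ and then based at $x'$. This gives $|w_\rho(x)-w_\rho(x')|\le C\kappa(1+|x-x'|^2)$, and the same bound follows for $A_\rho$. Since $|X-\Theta|$ is tight, $A_\rho(X)-A_\rho(\Theta)=o_P(1)$. By the consequence of (1) for pairs of sets, the $\eta$ and $1-\eta$ quantiles of $A_\rho(\Theta)$ differ by $o(1)$ for each fixed $\eta$. As $A_\rho$ is bounded, (a) follows.

(b) Lemma 1(b) applied to $f^{-1}$ gives $|w_{2\rho}-w_\rho|\le C\varepsilon$.

(c) By Lemma 1(a), $A_\rho(x)$ is within $C\varepsilon$ of the cosine of the angle between $f_x(-\rho\,n(x))$ and $-f(x)$. By (2), $-f(x)$ makes an angle $O(\varepsilon)$ with $f(0)-f(x)=f_x(-|x|\,n(x))$. Apply Lemma 2 with $r=\rho$ and $R=|x|$. ∎

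## 4. Leveraging the Spectrum of the Sphere

### 4.1. Jointly Normal Scores

We first show that the single number $a_1$ determines the effect of $f$ on the scores.

**Proposition 1.** *If $a_1\to a$, then $\big(S(X),S(f(X))\big)$ converges in distribution to $\mathcal N_a$. Moreover, $a\ge\cos(\min(t,\pi))$.*

*Proof.* Let $X'$ have the same direction as $X$ and an independently resampled radius. Then $X'$ has density $p$ and is independent of $|X|$. Also $X'-X=(s(X')-s(X))\,n(X)$, whose norm is tight. By (3) with $\rho=1$ and Lemma 3(a),
$$S(f(X))-aS(X)=S(f(X'))-aS(X')+o_P(1).$$
In any subsequential limit $(Z,Z')$ of the scores, $Z'-aZ$ is therefore independent of $Z$. Both $Z$ and $Z'$ are standard normal. Dividing characteristic functions gives $Z'-aZ\sim\mathcal N(0,1-a^2)$, so the limit is $\mathcal N_a$. The bound on $a$ is Lemma 3(c). ∎

### 4.2. Integer Exponents

The norm-dependent rotations of [1,2] twist space by an angle that varies with the distance from a center. We use the same device, but the two coordinates being rotated are the radius and a spherical harmonic of degree $\beta$.

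**Proposition 2.** *Let $\beta$ be an integer. There are numbers $\varepsilon_D^*=(1+o(1))/\log D$, functions $Y$ depending only on the direction, and flows $(\varphi_\tau)$ of smooth compactly supported vector fields with the following properties. For every $\tau\ge0$, $\varphi_\tau\in\mathcal G_D(\tau\varepsilon_D^*)$. Uniformly for $0\le\tau\le\pi$,*
$$s(\varphi_\tau(X))=s(X)\cos\tau-Y(X)\sin\tau+o_P(1).$$

The proof is in Appendix B. The angle of the twist decreases logarithmically with the distance from the typical set, and a small correction makes the flow preserve $p$ exactly.

Given $0\le\tau\le\min(t,\pi)$, let $f_D=\varphi_{\tau_D}$ with $\tau_D=\min(\tau,\varepsilon_D/\varepsilon_D^*)\to\tau$. Then $f_D\in\mathcal G_D(\varepsilon_D)$. Since $Y(X)$ is independent of $s(X)$, the characteristic function argument of Proposition 1 identifies the limit as $\mathcal N_{\cos\tau}$. Together with Proposition 1, this proves the integer case of Theorem 1.

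### 4.3. Non-Integer Exponents

The resonance intuition alone does not exclude $S\circ f\approx-S$, because a change of sign mixes no modes. Indeed, for every $\beta$, the inversion $x\mapsto Dx/|x|^2$ nearly preserves distances between typical points and nearly reverses their scores. To exclude such behavior for a global almost isometry, we establish the resonance condition far outside the typical shell.

**Proposition 3.** *Suppose that $\rho\to\infty$, $\rho=o(\sqrt D)$ and $a_\rho\to a\in(-1,1)$. Then $\beta$ is an integer.*

The proof is in Appendix C. It compares the entropy cost of moving the data by a distance of order $\rho$ in the two representations. The comparison forces the tangential part of $w_\rho$ to come from harmonics of degree exactly $\beta$.

We can now finish the proof of Theorem 1. Suppose $a_1\to a<1$ along a subsequence. Let $\rho^+$ be a power of two within a factor two of $\varepsilon\sqrt D$. By Lemma 3(c), $a_{\rho^+}\to1$. Let $\rho^-\le\rho^+$ be a power of two tending to infinity so slowly that $\varepsilon\log\rho^-\to0$. By Lemma 3(b), $a_{\rho^-}\to a$.

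Consecutive dyadic values of $a_\rho$ differ by $o(1)$. Hence some powers of two $\rho\in[\rho^-,\rho^+]$ satisfy $a_\rho\to(1+a)/2\in[0,1)$, and Proposition 3 shows that $\beta$ is an integer. For non-integer $\beta$ we therefore have $a_1\to1$. The only possible limit is $\mathcal N_1$, and the identity attains it. ∎

### 4.4. Consequences for the Two Detectors

For non-integer exponents, one tolerance works in every dimension.

**Corollary 1.** *If $\beta$ is not an integer, then for every $\eta>0$ there is $\varepsilon>0$ such that*
$$\mathbb E\big(S(f(X))-S(X)\big)^2\le\eta\qquad\text{for all }D\text{ and all }f\in\mathcal G_D(\varepsilon).$$

*Proof.* Suppose there are counterexamples with $\varepsilon\to0$. The change of variables formula gives $|G\circ f-G|=\big|\log|\det\nabla f|\big|\le\varepsilon D$ almost everywhere, so $|S\circ f-S|\le\varepsilon\sqrt{\beta D}$. The dimensions must therefore tend to infinity. Along a subsequence, Theorem 1 gives $S(f(X))-S(X)=o_P(1)$. The fourth moments of $S(X)$ are bounded, so this convergence holds in mean square, a contradiction. ∎

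For integer exponents, the two detectors fail in different ways. Calibrate each to flag a fraction $\alpha<1/2$ of the data. Call the probability that both $X$ and $f(X)$ are flagged the *overlap*. Perfect agreement gives overlap $\alpha$, and independent decisions give $\alpha^2$.

**Corollary 2.** *Let $\beta$ be an integer, and let $\varepsilon_D$ and $t$ be as in Theorem 1.*

- *For density scoring, the least limiting overlap is $\alpha$ at $t=0$ and $\alpha^2$ at $t=\pi/2$. It is zero if and only if $t\ge\pi$.*
- *For the typicality test, the least limiting overlap is at least $\alpha^2$, with equality if and only if $t\ge\pi/2$.*

*Proof.* For $z>0$, the quadrant $(z,\infty)^2$ is null under $\mathcal N_a$ exactly when $a=-1$. The cases $a=1$ and $a=0$ give overlaps $\alpha$ and $\alpha^2$, and the probability of the quadrant increases with $a$ by Slepian's inequality. For the typicality test, the indicator of the flagged set is even and nonconstant. Its Hermite expansion gives the overlap $\alpha^2+\sum_{j\ge1}c_j^2a^{2j}$, with not all $c_j$ zero. ∎

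## 5. Discussion and Limitations

For the Gaussian, the exchange of two points in [1] extends to a reversal of the whole ranking by maps whose distortion tends to zero, and $\pi/\log D$ is the exact asymptotic cost. The same holds for $e^{-|x|^3}$. It fails for $e^{-|x|^{5/2}}$, although all three distributions concentrate in shells of comparable relative width.

Our results are asymptotic. Since $\log D$ grows slowly, the threshold should not be read as a numerical prediction in moderate dimensions. Corollary 1 comes from a compactness argument and gives no explicit tolerance.

We also assume exact preservation of the distribution and a distortion bound on all of $\mathbb R^D$. The inversion in Section 4.3 indicates why checking distances only between typical samples would not suffice. Finally, we do not describe the limits for a fixed positive distortion, or for canonical distributions outside this family.

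## 6. Broader Impact

Agreement of latent distributions and of pairwise distances may look like strong evidence that two encoders are interchangeable. With a Gaussian latent distribution in high dimension, it is compatible with opposite anomaly rankings. A non-integer exponent removes this particular ambiguity. It does not make the shared ranking correct, which still requires prior knowledge about the anomalies, as argued in [1].

## Appendix A. Proof of Lemma 2

It suffices to prove that, when $f(0)=0$ and $1\le K\le\varepsilon^{-1/8}$,
$$\angle(f(e),f(Ke))\le2\varepsilon\log K+C\varepsilon.\tag4$$
Indeed, $[r,R]$ splits into at most $1+8\log(R/r)/\log(1/\varepsilon)$ intervals of ratio at most $\varepsilon^{-1/8}$, and we can rescale each and add the angles. For $K\le2$, (4) follows from Lemma 1(b). Assume $K>2$.

**Reduction to a plane.** Choose a unit vector $y'\perp f(e)$ with $f(Ke)\in\operatorname{span}(f(e),y')$. By Lemma 1(a), $f^{-1}(y')$ is within $C\varepsilon$ of a unit vector $e'\perp e$. Compose $f$ with an orthogonal map sending $(n(f(e)),y')$ to $(e,e')$. Identify $\operatorname{span}(e,e')$ with $\mathbb C$, so that $e=1$ and $e'=i$.

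Now $f(1)$ is a positive real number and $f(K)\in\mathbb C$. The map $v(z)=f(z)-z$ from $\mathbb C$ to $\mathbb R^D$ satisfies $|v(1)|,|v(i)|\le C\varepsilon$. By Lemma 1(b), $|v(z)|\le C\varepsilon K^2\le C\varepsilon^{3/4}$ for $|z|\le K$. Expanding $|f(y)-f(z)|^2$ then gives
$$|\langle v(y)-v(z),y-z\rangle|\le\varepsilon|y-z|^2+C\varepsilon^{3/2}\qquad(|y|,|z|\le K).\tag5$$

**Comparison of neighboring circles.** Let $b(r)$ be the average of $r^{-2}\langle v(z),iz\rangle$ over $|z|=r$. We test (5) along two families of spirals, as in Michell's truss [13]. Choose $\delta\in[\varepsilon^{1/8}/2,\varepsilon^{1/8}]$ such that $\delta^{-1}\log K$ is an integer. For $1\le|z|=r\le e^{-\delta}K$, put $y=e^{\delta\pm i\delta}z$. Then
$$y-z=(e^\delta\cos\delta-1)z\pm e^\delta\sin\delta\;iz=(1-e^{-\delta}\cos\delta)y\pm e^{-\delta}\sin\delta\;iy .$$
The average of $\langle v(y)-v(z),y-z\rangle$ over $z$ is thus a term independent of the sign, plus
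$$\pm\,e^\delta r^2\sin\delta\,\big(b(e^\delta r)-b(r)\big).$$
Also $|y-z|^2=2e^\delta r^2(\cosh\delta-\cos\delta)$. Subtracting the two averages and using (5), we get
$$|b(e^\delta r)-b(r)|\le2\varepsilon\,\frac{\cosh\delta-\cos\delta}{\sin\delta}+\frac{C\varepsilon^{3/2}}\delta\le2\varepsilon\delta(1+C\varepsilon^{1/4}).$$
Summing gives $|b(K)-b(1)|\le2\varepsilon\log K+C\varepsilon$.

**Return to the ray.** For $r\in\{1,K\}$, Lemma 1(b) gives
$$v(re^{i\phi})=v(r)\cos\phi+v(ir)\sin\phi+O(\varepsilon r).$$
Hence $2r\,b(r)=\langle v(r),i\rangle-\langle v(ir),1\rangle+O(\varepsilon r)$. Lemma 1(a) for the pair $r,ir$ gives $\langle v(r),i\rangle+\langle v(ir),1\rangle=O(\varepsilon r)$. Therefore $b(r)=\langle f(r),i\rangle/r+O(\varepsilon)$.

It follows that $b(1)=O(\varepsilon)$, and that the sine of the angle in (4) is at most $e^\varepsilon(2\varepsilon\log K+C\varepsilon)$. That angle is $O(\varepsilon^{3/4})$ by the bound on $v(K)$, so (4) follows. ∎

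## Appendix B. Proof of Proposition 2

Write $k=\beta$ and $r=|x|$, and take $D$ large.

**Step 1: a harmonic with small second derivatives.** We use the standard random construction of multilinear forms of small norm [14]. Take $k$ disjoint blocks of $m=\lfloor D/k\rfloor$ coordinates. Let $T$ be a $k$-linear form on $(\mathbb R^m)^k$ whose coefficients are independent random signs.

On fixed unit vectors, Hoeffding's inequality gives $P(|T|>y)\le2e^{-y^2/2}$. The norm of $T$ is at most twice its maximum over a product of $1/(2k)$-nets, each of size at most $(1+4k)^m$. We can therefore fix the signs so that $\|T\|\le C\sqrt D$.

The polynomial $P(z)=D^{-1/2}T(z^{(1)},\dots,z^{(k)})$ is harmonic and homogeneous of degree $k$. It and its derivatives are bounded by $C$ on the unit ball. Its monomials are orthogonal on the sphere, so
$$\mathbb EP(n(X))^2=\frac{m^k}{D\cdot D(D+2)\cdots(D+2k-2)}\asymp\frac1D .$$
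Set $Y(x)=c\sqrt D\,P(n(x))$, choosing $c\asymp1$ so that $\mathbb E|\nabla Y(\Theta)|^2=\lambda_k\mathbb EY(\Theta)^2=1$. By the chain rule,
$$\|\nabla^jY\|\le CD^{(1-j)/2}\quad\text{on }\mathcal A,\qquad 0\le j\le3 .$$

**Step 2: a logarithmic cutoff.** Let $\Lambda=(\log D)^2$ and define
$$W=\frac{\sqrt D}\Lambda\Big(\frac{r^2|\nabla Y|^2}D-1\Big),\qquad q=(s^2+Y^2+W^2)^{1/2}.$$
The function $W$ depends only on the direction and has mean zero. On $\mathcal A$, $|\nabla W|\le C/\Lambda$ and $\|\nabla^2W\|\le C/\sqrt D$. By (1), $\mathbb EW(X)^2\le C/\Lambda^2$, so $q(X)$ is tight.

The set $U=\{x\ne0:q\le\sqrt D/\Lambda^2\}$ is a compact subset of $\mathcal A$. On $U$,
$$r=\sqrt D\,(1+O(\Lambda^{-2})),\qquad|\nabla Y|=1+O(1/\Lambda).$$
The vectors $e_1=\nabla s$ and $e_2=\nabla Y/|\nabla Y|$ are orthonormal there.

Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ below $\log\Lambda$ and $0$ above $\log(\sqrt D/\Lambda^2)-1$, with
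$$|\chi'|\le\frac{2+o(1)}{\log D},\qquad|\chi''|\le C .$$
Let $\psi=\chi(\log q)$, with $\psi=1$ where $q=0$ and $\psi(0)=0$. This function is smooth and supported in $U$. Its derivatives vanish where $q<\Lambda$. Elsewhere on $U$,
$$\nabla\psi=\chi'(\log q)\,\frac{se_1+Ye_2}{q^2}+O\Big(\frac1{\Lambda q}\Big),\qquad\|\nabla^2\psi\|\le\frac C{q^2}.\tag6$$

**Step 3: an exactly preserving field.** Let $\Omega=\nabla s\otimes\nabla Y-\nabla Y\otimes\nabla s$, and define
$$v_i=\frac1{kp}\sum_j\partial_j(p\,\psi\,\Omega_{ij}).$$
Since $\Omega$ is antisymmetric, $\operatorname{div}(pv)=0$. The flow $\varphi_\tau$ of $v$ therefore preserves $p$.

To compute $v$, we use $\nabla\log p=-\sqrt D\,(r/\sqrt D)^{k-1}\nabla s$ and
$$\Delta s=\frac{D-1}r,\qquad\Delta Y=-\frac{k(k+D-2)}{r^2}Y,\qquad\nabla^2s\,\nabla Y=-\nabla^2Y\,\nabla s=\frac{\nabla Y}r .$$
These give $v=\psi v_0+k^{-1}\Omega\nabla\psi$, where $v_0=-c_1(r)\,Y\nabla s+c_2(r)\nabla Y$ and
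$$c_1(r)=\frac{k+D-2}{r^2},\qquad c_2(r)=\frac1k\Big(\sqrt D\Big(\frac r{\sqrt D}\Big)^{k-1}-\frac{D-3}r\Big).$$
On $U$, both $c_1$ and $c_2'$ equal $1+O(\Lambda^{-2})$. This agreement is where we use that the degree of $Y$ equals $\beta$. Also, $c_1'$ and $c_2(\sqrt D)$ are $O(D^{-1/2})$. Hence, on $U$,
$$v_0=se_2-Ye_1+O\Big(\frac{1+q}\Lambda\Big),\qquad\nabla v_0=e_2\otimes e_1-e_1\otimes e_2+O(1/\Lambda).\tag7$$

**Step 4: distortion.** The Jacobian of $\Omega\nabla\psi$ has norm at most $C(|\nabla\psi|/\sqrt D+\|\nabla^2\psi\|)=O(1/\Lambda)$. By (6) and (7), the symmetric part of $\nabla v$ is
$$\frac{\chi'(\log q)}{q^2}\,\operatorname{sym}\big[(se_2-Ye_1)\otimes(se_1+Ye_2)\big]+O(1/\Lambda).$$
The two vectors in brackets are orthogonal and have length at most $q$. Their symmetrized product thus has norm at most $q^2/2$. Consequently, on all of $\mathbb R^D$,
$$\|\operatorname{sym}\nabla v\|\le\varepsilon_D^*=\frac{1+o(1)}{\log D}.$$
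Integrating along segments gives $|\langle v(x)-v(y),x-y\rangle|\le\varepsilon_D^*|x-y|^2$. By Grönwall's inequality, $\varphi_\tau$ has distortion at most $\tau\varepsilon_D^*$.

**Step 5: typical trajectories.** Where $q<\Lambda$ we have $v=v_0$. By (7), trajectories there satisfy
$$(\dot s,\dot Y,\dot W)=(-Y,s,0)+O\big((1+q)/\Lambda\big).$$
Fix $M$. For large $D$, a trajectory starting with $q\le M$ keeps $q\le M+1$ until time $\pi$. It therefore satisfies $s(\varphi_\tau(x))=s(x)\cos\tau-Y(x)\sin\tau+o(1)$ uniformly. Since $q(X)$ is tight, the proposition follows. ∎

## Appendix C. Proof of Proposition 3

Throughout, $\rho\to\infty$ and $\rho=o(\sqrt D)$. We write $\mathrm{KL}(\tilde X\|X)$ for the relative entropy between the laws of two random vectors. We will use the following standard change of measure argument twice.

**Lemma 4.** *Suppose that $\mathrm{KL}(\tilde X\|X)\le(c_1+o(1))\rho^2$, that $\log\mathbb Ee^{\rho\Psi(X)}\le(c_2+o(1))\rho^2$, and that $\Psi(\tilde X)/\rho\to m$ in probability. Then $m\le c_1+c_2$.*

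*Proof.* For $\eta>0$, let $B=\{\Psi\ge(m-\eta)\rho\}$. Then $P(\tilde X\in B)\to1$. Markov's inequality gives $-\log P(X\in B)\ge(m-\eta-c_2-o(1))\rho^2$. The data processing inequality gives
$$-P(\tilde X\in B)\log P(X\in B)\le\mathrm{KL}(\tilde X\|X)+\log2 .$$
Divide by $\rho^2$, take limits, and let $\eta\to0$. ∎

Put $\ell(x)=\sqrt D\log(|x|/\sqrt D)$, so that $\ell=s+O(s^2/\sqrt D)$ on $\mathcal A$. For fixed $c\in\mathbb R$,
$$\log\mathbb Ee^{c\rho\ell(X)}=\Big(\frac{c^2}{2\beta}+o(1)\Big)\rho^2,\qquad\mathrm{KL}\big(e^{c\rho/\sqrt D}X\,\big\|\,X\big)=\Big(\frac{\beta c^2}2+o(1)\Big)\rho^2.\tag8$$
For the first formula, the expectation equals $(D/\beta)^{-z}\,\Gamma(D/\beta+z)/\Gamma(D/\beta)$ with $z=c\rho\sqrt D/\beta=o(D)$, and Stirling's formula applies. For the second, the entropy equals $(D/\beta)(e^y-1-y)$ with $y=\beta c\rho/\sqrt D$.

**Step 1: smoothing the new radius.** Call a sequence of smooth functions $u$ on $\mathbb R^D$ *slow* if
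$$\sup|\nabla u|=O(1),\qquad\sup\|\nabla^2u\|=o(1/\rho).$$
The tangential gradient $\nabla_{\mathbb S}u$ is then bounded and $o(1/\rho)$-Lipschitz on $\mathbb S$. By (1), for slow $u$ and $u'$, the variable $\langle\nabla_{\mathbb S}u,\nabla_{\mathbb S}u'\rangle(\Theta)$ differs from its mean by $o_P(1)$.

We claim that there is a slow $g$ with
$$\sup_{\theta\in\mathbb S}|\nabla g(\theta)-w_\rho(\theta)|\to0.\tag9$$
We use the theorem of Lasry and Lions [15]. If $\phi$ is a bounded $L$-Lipschitz function on a Hilbert space and $M>0$, then
$$g(x)=\sup_z\inf_y\Big[\phi(y)+\frac{|y-z|^2}{2M}-\frac{|z-x|^2}M\Big]$$
is $L$-Lipschitz and has a $2/M$-Lipschitz gradient. Take $\phi=\min(|f|,3\sqrt D)$ and $M=\rho\kappa^{-1/2}$. Then $\rho=o(M)$ and $M=o(\sqrt D)$.

For any $2$-Lipschitz input, the extrema can be restricted to $|z-x|\le2M$ and $|y-z|\le4M$. Moreover, the transform changes an affine input only by a constant. Fix $\theta\in\mathbb S$. On $B(\theta,7M)$ we have $\phi=|f|$, which by (3) is within $C\rho$ of an affine function of slope $w_\rho(\theta)$. Hence $g$ is within $C\rho$ of such a function on $B(\theta,M)$. Comparing increments of length $\sqrt{\rho M}$ gives
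$$|\nabla g(\theta)-w_\rho(\theta)|\le C\sqrt{\rho/M}\to0 .$$
Convolution with a sufficiently narrow mollifier makes $g$ smooth and retains these estimates. This proves (9).

**Step 2: a spectral measure.** On $\mathbb S$, expand $g=\sum_kg_k$ into spherical harmonics. Let $\sigma_D$ give mass $\lambda_k\mathbb Eg_k(\Theta)^2$ to each integer $k\ge1$. By (9) and Lemma 3(a), its total mass $\mathbb E|\nabla_{\mathbb S}g|^2$ tends to $1-a^2$. Along a subsequence, $\sigma_D$ converges weakly to a measure $\sigma$ of mass $1-a^2>0$ on the compact space $\{1,2,\dots,\infty\}$.

Since $\Delta_{\mathbb S}=D^{-1}\sum_{i<j}(x_i\partial_j-x_j\partial_i)^2$, the heat operator $e^{\tau\Delta_{\mathbb S}}$ is an average of compositions with rotations, drawn from a Brownian motion on $SO(D)$. This formula extends it to functions on $\mathbb R^D$, and it increases neither of the two norms that define slowness.

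Fix a polynomial $Q(z)=\sum_jq_jz^j$ with $Q(1)=0$. Implicit constants may now depend on $Q$. Set
$$h=\sum_jq_j\,e^{j\Delta_{\mathbb S}}g,\qquad u=-\sum_jq_j\int_0^je^{\tau\Delta_{\mathbb S}}g\,d\tau .$$
Both functions are slow. On $\mathbb S$ we have $-\Delta_{\mathbb S}u=h$, and so $\mathbb Eh(\Theta)=0$.

Let $F(k)=Q(e^{-k})$, with $F(\infty)=Q(0)$. Since $\lambda_k\to k$ and $\lambda_k\ge k/2$, we have $Q(e^{-\lambda_k})\to F(k)$ and $1/\lambda_k\to1/k$ uniformly in $k$. With all functions evaluated at $\Theta$, it follows that
$$\begin{aligned}\mathbb E\langle\nabla_{\mathbb S}h,\nabla_{\mathbb S}u\rangle=\mathbb Eh^2&\to V:=\int\frac{F^2}k\,d\sigma,\\ \mathbb E\langle\nabla_{\mathbb S}g,\nabla_{\mathbb S}u\rangle&\to b:=\int\frac Fk\,d\sigma,\\ \mathbb E\langle\nabla_{\mathbb S}g,\nabla_{\mathbb S}h\rangle&\to b':=\int F\,d\sigma .\end{aligned}$$
Write $J=\langle\nabla_{\mathbb S}h,\nabla_{\mathbb S}u\rangle$. This function is bounded and $o(1/\rho)$-Lipschitz on $\mathbb S$.

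**Step 3: moving in the old representation.** Let $\Phi_\tau$ be the flow of $\nabla_{\mathbb S}u$ on $\mathbb S$. Uniformly for $\theta\in\mathbb S$ and $0\le\tau\le\rho$,
$$\Phi_\tau(\theta)=\theta+\tau\nabla_{\mathbb S}u(\theta)+o(\rho),\qquad h(\Phi_\tau(\theta))=h(\theta)+\tau J(\theta)+o(\rho).$$
The divergence of the field is $-h$, so Liouville's formula gives
$$\mathrm{KL}(\Phi_\rho(\Theta)\|\Theta)=\int_0^\rho\mathbb Eh(\Phi_\tau(\Theta))\,d\tau=(V/2+o(1))\rho^2 .$$
Define
$$\tilde X=e^{a\rho/\sqrt D}\,\frac{|X|}{\sqrt D}\,\Phi_\rho(\Theta),\qquad\Psi=\beta\,\ell\circ f .$$
Radius and direction are independent, so (8) gives $c_1=\beta a^2/2+V/2$ in Lemma 4. Since $f$ preserves $p$, (8) also gives $c_2=\beta/2$.

We have $\tilde X=\Theta+\rho\big(a\,n(\Theta)+\nabla_{\mathbb S}u(\Theta)\big)+o_P(\rho)$. The variable $s(f(\Theta))$ is tight, because $s(f(X))$ and $|X-\Theta|$ are. By (3) based at $\Theta$, Lemma 3(a) and (9),
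$$s(f(\tilde X))=\rho\,(a^2+b+o_P(1)).$$
Lemma 4 therefore applies with $m=\beta(a^2+b)$, and yields
$$\beta b-\frac V2\le\frac\beta2(1-a^2).\tag{10}$$

**Step 4: moving in the new representation.** We first bound the exponential moment of $h$ by integration by parts, as in the Stein kernel method [16]. For $0\le\tau\le\rho$, let $\nu_\tau$ be the probability measure on $\mathbb S$ with density proportional to $e^{\tau h}$. Since $h=-\Delta_{\mathbb S}u$,
$$\frac d{d\tau}\log\mathbb Ee^{\tau h(\Theta)}=\int h\,d\nu_\tau=\tau\int J\,d\nu_\tau .$$
Jensen's inequality gives $\log\mathbb Ee^{\tau h}\ge0$. Hence $\mathrm{KL}(\nu_\tau\|\nu_0)\le\tau\int h\,d\nu_\tau=O(\rho^2)$. By (1) and the variational formula for entropy,
$$\int J\,d\nu_\tau-\mathbb EJ(\Theta)\le C\operatorname{Lip}(J)\sqrt{\mathrm{KL}(\nu_\tau\|\nu_0)}=o(1),$$
uniformly in $\tau$. Integrating in $\tau$ gives $\log\mathbb Ee^{\rho h(\Theta)}\le(V/2+o(1))\rho^2$.

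Now define
$$\tilde X=f^{-1}\big(e^{\rho/\sqrt D}f(X)\big),\qquad\Psi(x)=\beta a\,\ell(x)+h\big(\sqrt D\,n(x)\big).$$
Relative entropy is unchanged by the bijection $f$, and $f$ preserves $p$. Thus (8) gives $c_1=\beta/2$. Independence of radius and direction gives $c_2=\beta a^2/2+V/2$.

We have $e^{\rho/\sqrt D}f(X)=f(\Theta)+\rho\,n(f(\Theta))+o_P(\rho)$. Since $f^{-1}$ is $e^\varepsilon$-Lipschitz, the definition of $w_\rho$ gives $\tilde X=\Theta+\rho\,w_\rho(\Theta)+o_P(\rho)$. By Lemma 3(a) and (9),
$$\ell(\tilde X)=a\rho+o_P(\rho),\qquad\sqrt D\,n(\tilde X)=\Theta+\rho\nabla_{\mathbb S}g(\Theta)+o_P(\rho).$$
The function $h$ is slow and $h(\Theta)$ is tight, so $\Psi(\tilde X)/\rho\to\beta a^2+b'$ in probability. Lemma 4 yields
$$b'-\frac V2\le\frac\beta2(1-a^2).\tag{11}$$

**Step 5: locating the spectrum.** The map $k\mapsto e^{-k}$ embeds $\{1,2,\dots,\infty\}$ in $[0,1/e]$, which does not contain $1$. By the Weierstrass theorem, the functions $F$ of Step 2 are therefore uniformly dense among continuous functions on this space. The measure $\sigma$ does not depend on $Q$, so (10) and (11) hold for every continuous $F$.

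Taking $F=\beta$ in (10) gives
$$\int\frac\beta k\,d\sigma\le1-a^2 .$$
Taking $F=\min(k,N)$ in (11), and using $F^2/k\le F$, gives $\int\min(k,N)\,d\sigma\le\beta(1-a^2)$. Letting $N\to\infty$ shows that $\sigma(\{\infty\})=0$ and
$$\int\frac k\beta\,d\sigma\le1-a^2 .$$
Since $\sigma$ has mass $1-a^2$, adding the two inequalities gives
$$\int\frac{(k-\beta)^2}{k\beta}\,d\sigma\le0 .$$
The nonzero measure $\sigma$ on the positive integers is thus concentrated at $k=\beta$. Hence $\beta$ is an integer. ∎
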